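# Covertly Steering a Gaussian Autoregressive System: The Sharp Trade-off Between Information, Accuracy and Covertness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alice wants a noisy linear system to follow a secret target for $n$ steps, while Willie, who sees the output, cannot tell that the system is controlled. We solve this problem asymptotically for scalar Gaussian AR($p$) systems and a clean channel to Willie. The target is an independent run of the uncontrolled system, known to Alice in advance.

Alice can reduce the tracking error to a vanishing fraction of its uncontrolled value if and only if the largest pole has modulus exactly one. In that case, suppose she may extract $B\to\infty$ nats from the system and must keep the total variation at most $\varepsilon\in(0,1)$. The least time-averaged squared error that she can guarantee with high probability is asymptotic to
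$$
c_A\left(\frac{\sqrt n}{\sqrt2\,Q^{-1}\!\left(\frac{1-\varepsilon}{2}\right)}+\frac{n\log^2B}{\pi^2B}\right)^{2m-1},
$$
where $m$ is the largest multiplicity of a pole on the unit circle and $c_A$ is explicit. The converse covers all causal controllers and measurement links. The bound is attained over a Gaussian link with feedback. One randomized bit per sample attains its value at $B=\infty$.

## I. Introduction

A controller learns about a system in order to change what the system does. If it must also stay hidden, three quantities compete: how much it learns, how well it controls, and how easily it is detected. Amihood and Cohen [1] introduced this problem for AR(1) systems. They showed that an unstable system cannot be covertly stabilized, gave limited covert operations on stable systems, and analysed two particular controllers. They left the characterization of the three-fold trade-off open.

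There is a basic obstacle to strong covert control. If the output law is within $\varepsilon$ of its uncontrolled law, then no event defined by the output alone changes its probability by more than $\varepsilon$. However, Alice may still be able to choose *which* of the plausible trajectories occurs. A drifting vehicle could follow a route selected in advance and still appear to drift. We therefore give Alice a secret reference signal, drawn from the law that Willie expects, and ask how closely she can follow it.

### A. Main Contribution

We consider scalar Gaussian AR($p$) systems whose output Willie observes through a clean channel.

First, we determine which systems can be covertly steered. Stable and explosive systems cannot. Every system whose largest pole has modulus one can, including random walks, undamped oscillators and chains of integrators. A random walk, for example, can be kept within root-mean-square distance $O(n^{1/4})$ of a secret path whose excursions have size $n^{1/2}$.

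Second, we determine the three-fold trade-off for these systems, including the leading constant. Covertness is measured by the sum of Willie's error probabilities, and Alice's controller may be nonlinear, randomized and time-varying. The formula contains a factor $\log^2B$, which is a price in information that Alice pays for hiding. In particular, she matches a fully informed covert controller exactly when $B\gg\sqrt n\log^2 n$.

Third, we show that a one-bit sensor with shared secret randomness is asymptotically as accurate as a real-valued sensor.

### B. Related Work

*1) Covert Communication:* The square-root law is due to Bash, Goeckel and Towsley [2], and its constants were found in [3], [4]. The quantity $N_\varepsilon$ below is the covert throughput of a Gaussian channel under total variation; see [5]. The use of a plant as a channel is studied in [6].

*2) Control:* The closest works are [1] and the square-root law of Santi, Chen and Gündüz [7] for finite Markov decision processes; see also [8]. The latter bounds the gain in a fixed reward. It has no secret target or information constraint, and does not determine the constant. Stealthy attacks on linear systems under a divergence-rate constraint are treated in [9].

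Drifts that preserve the law of Brownian motion appear in Kyle's insider model [10] and in [11], [12]. In those continuous-time models the agent has no information budget. Information-constrained control without covertness is treated in [13], [14].

We use three earlier ideas. The link between Bode's integral and feedback communication is due to Elia [15]. The profile $\psi$ below is the Gaussian rate allocation under perfect realism [16]. Simulating a channel by selecting among shared samples is a standard technique [17].

## II. Problem Formulation

The system is
$$
X_t=\sum_{i=1}^p a_iX_{t-i}+Z_t-U_t,\qquad 1\le t\le n, \tag{1}
$$
where $X_t=0$ for $t\le0$ and the $Z_t$ are i.i.d. $\mathcal N(0,1)$. The real coefficients are fixed, with $a_p\neq0$. Write
$$A(z)=1-\sum_i a_iz^i=\prod_i(1-\lambda_iz),$$
where $z$ acts as the unit delay. The $\lambda_i$ are the *poles*, and $\max_i|\lambda_i|$ is the *spectral radius*.

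The target $X^*$ solves (1) with $U=0$ and with an independent copy $\xi$ of $Z$. Put
$$
W=Z-U,\qquad d=W-\xi,\qquad e=X-X^*,
$$
so that $Ae=d$. Observing $X$ is equivalent to observing $W$. Without control, $W$ has the standard Gaussian law $P_0$ on $\mathbb R^n$.

**Definition 1.** Alice holds a secret $S$, independent of $Z$, which consists of $\xi$ and any further randomness. At time $t$ she receives a measurement $M_t$, drawn from a kernel of her choice given $(S,X^{t-1},M^{t-1})$. The control $U_t$ is a function of $(S,M^t)$. Willie knows the strategy, but sees only $X^n$.

Thus $U_t$ is measurable with respect to $\mathcal F_t=\sigma(S,Z^{t-1},M^t)$, and $Z_t$ is independent of $\mathcal F_t$. A *controller* is a sequence of such strategies, one for each $n$.

**Definition 2.** A controller is *$\varepsilon$-covert* if, for all large $n$, every test has false-alarm and miss probabilities with $\alpha+\beta\ge1-\varepsilon$. Equivalently, the law of $W$ is within total variation $\varepsilon$ of $P_0$. The controller has *accuracy* $D_n$ if $\mathbb P\{\frac1n\sum_te_t^2>D_n\}\to0$.

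**Definition 3.** A controller *uses $B_n$ nats* if there are kernels $\bar P(dm^n\mid S)$ for which
$$
\iota=\log\frac{dP(\cdot\mid S,Z^n)}{d\bar P(\cdot\mid S)}(M^n)
$$
exists and satisfies $\mathbb P\{\iota>B_n\}\to0$. The value $B_n=\infty$ means that there is no constraint.

If $\bar P$ is the true conditional law, then $\iota$ is the information density, whose mean is the directed information from the output to the measurements. A noiseless link with at most $e^B$ possible transcripts uses $B$ nats. A unit-noise Gaussian link of total energy $2B\to\infty$ uses $(1+o(1))B$ nats.

### A. Preliminaries

Logarithms are natural, and $Q$ is the Gaussian tail function. An integral without a differential is taken against $d\omega/2\pi$, with $z=e^{i\omega}$. The corresponding $L^2$ norm is $\|\cdot\|$, and $|\cdot|$ is the Euclidean norm. Distances between angles are measured on the circle. Set
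$$
q=Q^{-1}\!\left(\tfrac{1-\varepsilon}2\right),\qquad N_\varepsilon=q\sqrt{2n}.
$$

Suppose that the spectral radius is one. Let $e^{i\theta_j}$ be the distinct zeros of $A$ on the unit circle, and let $m$ be their largest multiplicity. Put $\gamma_j=|A^{(m)}(e^{i\theta_j})/m!|^{-1/m}$ for zeros of multiplicity $m$, and $\gamma_j=0$ for the others. Define
$$
\Gamma=\sum_j\gamma_j,\qquad \psi(x)=\sqrt{1+x^{4m}}-x^{2m},
$$
$$
\kappa=-\frac1{4\pi}\int_{\mathbb R}\log(1-\psi^2)\,dx,\qquad c_A=\frac{4(\kappa\Gamma)^{2m}}{2m-1}.
$$
Since $1-\psi^2=2x^{2m}\psi$, integration by parts gives
$$
\int_{\mathbb R}\frac{2(1-\psi(x))}{x^{2m}}\frac{dx}{2\pi}=\frac{4\kappa}{2m-1}. \tag{2}
$$

We use two groups of standard facts.

**Lemma 1.**

1. If $\|\Sigma_n-I\|_F\to0$, the total variation between $\mathcal N(0,\Sigma_n)$ and $P_0$ tends to zero.
2. Let $x$ be $n$ consecutive samples of a centered stationary Gaussian process with spectrum $\Phi$, and let $\Sigma$ be their covariance. Then $\|\Sigma-vI\|_F^2\le n\|\Phi-v\|^2$ for every constant $v$, and $\operatorname{Var}|x|^2\le2n\|\Phi\|^2$.
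3. If $s=n(v-1)/(2\sqrt{2n})\ge0$ is bounded, the total variation between $\mathcal N(0,vI)$ and $P_0$ is $1-2Q(s)+o(1)$.

These follow, respectively, from the Gaussian divergence formula with Pinsker's inequality, from Parseval's identity, and from the central limit theorem.

Let $H(z)=(1+z)/(1-z)$ and $\mathcal Hf(z)=\int H(e^{-i\omega}z)f(\omega)$.

**Lemma 2** ([18, Chs. I–III]).

1. For real $f\in L^2$, the function $\mathcal Hf$ is analytic in the disc, has boundary real part $f$, and satisfies $\|\mathcal Hf\|\le\sqrt2\|f\|$.
2. A positive harmonic function is the Poisson integral of a positive measure. The absolutely continuous part of this measure is the boundary function.
3. For bounded analytic $F$, $\log|F|$ is at most the Poisson integral of its boundary values.
4. A bounded $\Phi\geq 0$ with integrable logarithm equals $|G|^2$ for an outer function $G$ with $\log G(0)=\frac12\int\log\Phi$. If $F\in H^\infty$ and $F/G$ is bounded on the circle, then $F/G\in H^\infty$.

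## III. Main Results

Throughout, $\varepsilon\in(0,1)$ is fixed. Let $D_n^0$ be the mean of $\frac1n|e|^2$ when $U=0$.

**Theorem 1.** *For the system (1), an $\varepsilon$-covert controller with accuracy $o(D_n^0)$ exists if and only if the spectral radius equals one. If the spectral radius is less than one, even accuracy $(1-\eta)D_n^0$ is impossible, for every $\eta>0$.*

The next theorem is the main result.

**Theorem 2.** *Let the spectral radius be one and let $B=B_n\to\infty$. Define $N$ and $D_n^*$ by*
$$
\frac1N=\frac1{N_\varepsilon}+\frac{\log^2B}{\pi^2B},\qquad D_n^*=c_A\left(\frac nN\right)^{2m-1}, \tag{3}
$$
*where the second summand is zero if $B=\infty$. For every $\eta>0$:*

1. *No $\varepsilon$-covert controller using $B$ nats has accuracy $(1-\eta)D_n^*$.*
2. *Some $\varepsilon$-covert controller using $B$ nats has accuracy $(1+\eta)D_n^*$. Its measurements are the outputs of a unit-noise Gaussian channel with feedback, whose total input energy is at most $2B$ with probability tending to one.*

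The converse rests on an inequality for analytic functions with positive real part. It forces Alice to spend information in a wide range of frequencies, although the tracking error is concentrated in a narrow band. Informally, hiding a slow correction requires a response at each of about $\log N$ faster time scales. Dividing her power among these scales costs a second factor $\log N$. The direct part constructs a filter that meets the inequality asymptotically.

### A. The random walk

For $A(z)=1-z$ we have $m=\Gamma=1$, and
$$
D_n^*=c_A\left(\frac{\sqrt n}{\sqrt2\,q}+\frac{n\log^2B}{\pi^2B}\right),\qquad
c_A=\frac2{\pi^2}\Big(\int_0^{\pi/2}\!\sqrt{\sin t}\,dt\Big)^2\approx0.291 .
$$
Without covertness, the optimal steady-state error at $B/n\ll1$ nats per sample is asymptotic to $n/(2B)$ [13], [14]. Thus, when information is the bottleneck, covertness multiplies the error by a factor of order $\log^2B$.

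### B. A minimal-information controller

**Theorem 3.** *Let the spectral radius be one. For every $\eta>0$ there is an $\varepsilon$-covert controller with $M_t\in\{0,1\}$ and accuracy $(1+\eta)c_A(n/N_\varepsilon)^{2m-1}$.*

By Theorem 2, real-valued measurements cannot improve this leading term. This is consistent with [1], whose negative one-bit results concern one deterministic controller.

The lower bound in Theorem 2 also applies to noiseless links with at most $e^B$ transcripts. We do not prove that such links attain it when $B=o(n)$.

## References

[1] B. Amihood and A. Cohen, "Covertly controlling a linear system," arXiv:2202.02853, 2022. Journal version: *IEEE Trans. Inf. Forensics Security*, vol. 19, 2024.

[2] B. A. Bash, D. Goeckel and D. Towsley, "Limits of reliable communication with low probability of detection on AWGN channels," *IEEE J. Sel. Areas Commun.*, vol. 31, 2013.

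[3] L. Wang, G. W. Wornell and L. Zheng, "Fundamental limits of communication with low probability of detection," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[4] M. R. Bloch, "Covert communication over noisy channels: A resolvability perspective," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[5] Q. Zhang, M. Bloch, M. Bakshi and S. Jaggi, "Undetectable radios: Covert communication under spectral mask constraints," *Proc. ISIT*, 2019.

[6] G. Chen and D. Gündüz, "The control plant as a communication channel: Implicit communication for decentralized LQG control," arXiv:2605.01903.

[7] E. D. Santi, G. Chen and D. Gündüz, "A square-root law for covert control of Markov decision processes," arXiv:2612.48345.

[8] E. D. Santi, G. Chen, D. Gündüz and A. Cohen, "Covert adversarial actuators in finite MDPs," arXiv:2501.17002.

[9] C.-Z. Bai, F. Pasqualetti and V. Gupta, "Data-injection attacks in stochastic control systems: Detectability and performance tradeoffs," *Automatica*, vol. 82, 2017.

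[10] A. S. Kyle, "Continuous auctions and insider trading," *Econometrica*, vol. 53, 1985.

[11] H. Föllmer, C.-T. Wu and M. Yor, "Canonical decomposition of linear transformations of two independent Brownian motions motivated by models of insider trading," *Stochastic Process. Appl.*, vol. 84, 1999.

[12] M. Rásonyi, W. Schachermayer and R. Warnung, "Hiding a drift," arXiv:0802.1152.

[13] S. Tatikonda, A. Sahai and S. Mitter, "Stochastic linear control over a communication channel," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[14] V. Kostina and B. Hassibi, "Rate-cost tradeoffs in control," *IEEE Trans. Autom. Control*, vol. 64, 2019.

[15] N. Elia, "When Bode meets Shannon: Control-oriented feedback communication schemes," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[16] G. Serra, P. A. Stavrou and M. Kountouris, "On the computation of the Gaussian rate-distortion-perception function," arXiv:2311.09190, and "On the rate-distortion-perception function for Gaussian processes," arXiv:2501.06363.

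[17] P. Harsha, R. Jain, D. McAllester and J. Radhakrishnan, "The communication complexity of correlation," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[18] J. B. Garnett, *Bounded Analytic Functions*, Springer, 2007.

## IV. Proofs

### A. Proof of Theorem 1

The following claim is used in all the converse results. It replaces three probabilistic constraints by constraints that hold almost surely under another measure.

**Claim 1.** *Let an $\varepsilon$-covert controller have accuracy $D_n$ and use $B\le\infty$ nats. Fix $q'>q$. There is $c>0$ such that, for all large $n$, some probability measure $\mathbb P'$ has these properties:*

- *(a) $\mathbb P'\le\mathbb P/c$, and the law of $W$ under $\mathbb P'$ is at most $P_0/c$.*
- *(b) $\mathbb P'$-almost surely, $|U|^2\le2q'\sqrt{2n}$, $|e|^2\le nD_n$, and, if $B<\infty$, $\iota\le B$.*
- *(c) The variables $\mu_t=\mathbb E'[Z_t\mid\mathcal F_t]$ satisfy $\mathbb E'|\mu|^2\le2\log(1/c)$.*

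*Proof.* The law $P_W$ of $W$ has a positive density. Put $f=\min(1,dP_0/dP_W)$. The measure $f(W)\mathbb P$ is at most $\mathbb P$, and its $W$-marginal is at most $P_0$. By covertness, its mass is at least $1-\varepsilon=2Q(q)$.

For $\vartheta=n^{-1/4}$, the variable $\exp(\vartheta\langle U,Z\rangle-\vartheta^2|U|^2/2)$ has mean one. Hence, with probability at least $1-1/n$,
$$
|W|^2-|Z|^2=|U|^2-2\langle U,Z\rangle\ge(1-\vartheta)|U|^2-2n^{1/4}\log n .
$$
Fix $q<q''<q'$. If this inequality holds and $|U|^2>2q'\sqrt{2n}$, then for large $n$
$$|W|^2\ge n+q''\sqrt{2n}\quad\text{or}\quad|Z|^2\le n-q''\sqrt{2n}.$$
Each of these events has $f(W)\mathbb P$-measure at most $Q(q'')+o(1)$, by the central limit theorem.

The event in (b) therefore has $f(W)\mathbb P$-measure at least $c=Q(q)-Q(q'')$. Restricting to it and normalizing gives (a) and (b).

Finally, $D(\mathbb P'\|\mathbb P)\le\log(1/c)$. A law with mean $\mu_t$ has divergence at least $\mu_t^2/2$ from $\mathcal N(0,1)$, so the chain rule gives (c). ∎

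*Proof of Theorem 1.* If the spectral radius is one, the partial fraction expansion of $1/A$ gives $D_n^0\asymp n^{2m-1}$. Theorem 2, proved below, gives accuracy $O(n^{m-1/2})$.

Suppose that the spectral radius is less than one. Then $1/A$ is a bounded filter, and $\frac1n|A^{-1}(Z-\xi)|^2$ converges in probability to $\lim D_n^0>0$. This also holds under $\mathbb P'$, where $|A^{-1}U|^2=O(\sqrt n)$. Hence accuracy $(1-\eta)D_n^0$ contradicts Claim 1(b).

Suppose that the spectral radius exceeds one. Among the poles of largest modulus, let $\lambda$ have the largest multiplicity, say $l$. Then $nD_n^0=O(n^{2l-2}|\lambda|^{2n})$. Assume that accuracy $o(D_n^0)$ is attained. Since $A/(1-\lambda z)^l$ is a polynomial, Claim 1(b) gives
$$
\big((1-\lambda z)^{-l}d\big)_n=\sum_{t=1}^n\binom{n-t+l-1}{l-1}\lambda^{n-t}d_t=o(n^{l-1}|\lambda|^n).
$$
Divide by $\binom{n+l-1}{l-1}\lambda^n$. The ratios of binomial coefficients lie in $[0,1]$ and tend to one for each fixed $t$. Also $\mathbb E'd_t^2\le4/c$. It follows that $\sum_t\lambda^{-t}d_t\to0$ in $L^2(\mathbb P')$.

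Consequently, for fixed $t$, the variable $\Theta_t=\sum_{i=t}^n\lambda^{t-i}W_i$ is within $o(1)$ in $L^2(\mathbb P')$ of an $\mathcal F_t$-measurable variable. Indeed, $\xi$ and $W^{t-1}$ are $\mathcal F_t$-measurable. Put $b=1-|\lambda|^{-2}$. Since $U_t$ is also $\mathcal F_t$-measurable,
$$
\mathbb E'|W_t-b\Theta_t|^2\ge\mathbb E'Z_t^2-\mathbb E'\mu_t^2-o(1).
$$
Average over $t\le T$. By Claim 1 and Cauchy–Schwarz, the right side is at least $1-O(T^{-1/2})-o(1)$.

Under $P_0$, each $|W_t-b\Theta_t|^2$ has mean at most $1-b$. Their sum is a quadratic form of bounded norm and rank at most $2T$, so its variance is $O(T)$. By Claim 1(a), the averaged left side is at most $1-b+O(T^{-1/2})$. Letting $n\to\infty$ and then $T\to\infty$ gives a contradiction. ∎

### B. Proof of Theorem 2: converse

Put $L=\log N$. We have $N\to\infty$, $N=O(\sqrt n)$, and
$$
\frac N{N_\varepsilon}+\frac{NL^2}{\pi^2B}\to1. \tag{4}
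$$
Indeed, if $B\le\sqrt n\log^3n$, then $L/\log B\to1$. Otherwise both $NL^2/B$ and $N\log^2B/B$ tend to zero.

In this subsection $k=N/n$. Suppose that a controller as in the theorem has accuracy $Dk^{1-2m}$ for a constant $D$. We must show that $D\ge c_A$.

Take $\mathbb P'$ from Claim 1. For sequences supported on $[1,n]$, define
$$
\hat x(z)=\sum_tx_tz^t,\qquad\Phi_{xy}=\tfrac1n\mathbb E'[\hat x\,\overline{\hat y}],\qquad\Phi_x=\Phi_{xx}.
$$
Write $O_2$ for a function whose $L^2$ norm is $O(n^{-1/2})$. Claim 1(b) gives
$$
\int\Phi_U\le 2q'\sqrt{2n}/n. \tag{5}
$$

**Claim 2.** *There are a polynomial $K$ with $K(0)=0$, a function $\rho$ with values in $[0,1]$, and a nonnegative function $\Delta=O_2$, such that*
$$
2\operatorname{Re}K=\Phi_U+O_2,\qquad \big\|K/\sqrt{\Phi_U}\big\|\le\sqrt{2B/n}+O(n^{-1/2}), \tag{6}
$$
$$
|1-K|^2\le1-\rho^2+\Delta,\qquad 2(1-\rho)\le\Phi_d+\Delta. \tag{7}
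$$
*Here $0/0=0$.*

*Proof.* By Claim 1(a), the functions $\Phi_W,\Phi_Z,\Phi_\xi$ are at most $1/c$. Hence $\Phi_U\le4/c$.

Under $P_0$, the variables $\sum_tW_tW_{t+j}-n1_{\{j=0\}}$, $j\ge0$, are orthogonal and have variance at most $2n$. The density of $W$ under $\mathbb P'$ relative to $P_0$ has squared $L^2(P_0)$ norm at most $1/c$. Bessel's inequality gives $\Phi_W=1+O_2$. In the same way, $\Phi_Z=1+O_2$, $\Phi_\xi=1+O_2$ and $\Phi_{Z\xi}=O_2$.

Let $K=\Phi_{U,Z-\mu}$. For $s\ge t$ we have $\mathbb E'[U_t(Z_s-\mu_s)]=0$, so $K$ contains only positive powers of $z$. The variables $Z_t-\mu_t$ are orthogonal under $\mathbb P'$, so $\Phi_{Z-\mu}\le1/c$ and $|K|\le2/c$. Moreover,
$$
|K-\Phi_{UZ}|^2\le\Phi_U\Phi_\mu,\qquad\int\Phi_\mu=O(1/n). \tag{8}
$$
Thus $K=\Phi_{UZ}+O_2$. Expanding $\Phi_W=\Phi_Z-2\operatorname{Re}\Phi_{UZ}+\Phi_U$ proves the first part of (6).

For the second part, assume $B<\infty$. Let $v$ be any real vector determined by $(S,M^n)$. Replace the conditional law of $M^n$ by $\bar P$, under which $Z$ is independent of $v$. Since $\iota\le B$ under $\mathbb P'$, this gives
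$$\mathbb E'\exp(\langle v,Z\rangle-|v|^2/2)\le e^B/c.$$
Choose $v$ to be the restriction to $[1,n]$ of the real sequence with transform $\hat U\,\overline{\Phi_{UZ}}/(\Phi_U+\delta)$, where $\delta>0$. Jensen's inequality and Parseval's identity yield
$$
\frac n2\int\frac{|\Phi_{UZ}|^2}{\Phi_U+\delta}\le B+\log\frac1c .
$$
Let $\delta\downarrow0$ and use (8).

Finally, put $T=\Phi_{WZ}=1-K+O_2$ and $\rho_0=\operatorname{Re}\Phi_{W\xi}$. Both are bounded, and
$$
0\le\tfrac1n\mathbb E'|\hat W-T\hat Z-\rho_0\hat\xi|^2=1-|T|^2-\rho_0^2+O_2 .
$$
Also $\Phi_d=2(1-\rho_0)+O_2$. Clipping $\rho_0$ to $[0,1]$ gives (7). ∎

The next claim is the source of the trade-off.

**Claim 3.** *For fixed $\Lambda>1$ and $0<b<1$,*
$$
\sum_j\int_{|\omega-\theta_j|\le\Lambda k}-\tfrac12\log(1-b\rho^2)\le(q'/q+o(1))k .
$$

*Proof.* Fix $h_0\le1$ so that the arcs $I_j=\{|\omega-\theta_j|<2h_0\}$ are disjoint. Set
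$$
h=\min(h_0,kN),\qquad x=kL,\qquad\delta=\frac k{hL},\qquad I_j'=\{|\omega-\theta_j|\le h\}.
$$
Then $x\to0$. Since $N^2=O(n)$, we also have $\log(h/x)\sim L$. Define
$$
\Psi_j=\Phi_U1_{I_j}+\delta1_{I_j'},\qquad F_j=\tfrac12\mathcal H\Psi_j,\qquad R_j=\frac12\int_{I_j'}\frac{|F_j|^2}{\Psi_j}.
$$

*Step 1: the two budgets.* By (5),
$$
\sum_jF_j(0)\le(1+o(1))q'\sqrt{2n}/n. \tag{9}
$$
Since $K=\mathcal H(\operatorname{Re}K)$,
$$
2(K-F_j)=\mathcal H(2\operatorname{Re}K-\Phi_U)+\mathcal H(\Phi_U1_{I_j^c})-\mathcal H(\delta1_{I_j'}). \tag{10}
$$
The first term is $O_2$. The second is uniformly $O(n^{-1/2})$ on $I_j'$, by (5). The third has norm $O(\delta\sqrt h)$. Since $\Psi_j\ge\delta$ on $I'_j$ and $h\le nk^2$,
$$
\int_{I_j'}\frac{|K-F_j|^2}{\Psi_j}=O\Big(\frac1{n\delta}+\delta h\Big)=O(kL).
$$
By (4), $kL=o(B/n)$. Hence (6) and Minkowski's inequality give
$$
\sum_jR_j\le(1+o(1))B/n. \tag{11}
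$$

*Step 2: passing to the reciprocal.* Let $z_j=\frac{1-x}{1+x}e^{i\theta_j}$ and $y=\omega-\theta_j$. The Poisson kernel at $z_j$ is
$$
p_j=\frac{x}{x^2\cos^2(y/2)+\sin^2(y/2)},\qquad\|p_j\|^2\le1/x .
$$
The function $1/F_j$ has positive real part. Its representing measure $\nu$ has mass $1/F_j(0)$, and its absolutely continuous part is $\Psi_j/(2|F_j|^2)$. Using $1/\operatorname{Re}F\ge\operatorname{Re}(1/F)$, we obtain
$$
\frac1{x\operatorname{Re}F_j(z_j)}\ge\int\frac{p_j}x\,d\nu=\frac1{F_j(0)}+\int\frac{1-x^2}{x^2+\tan^2(y/2)}\,d\nu .
$$
By Cauchy–Schwarz on $I_j'$, the last integral is at least
$$
\frac1{4R_j}\left(\int_{I_j'}\sqrt{\frac{1-x^2}{x^2+\tan^2(y/2)}}\right)^2=(1+o(1))\frac{L^2}{\pi^2R_j},
$$
because the inner integral equals $\frac2\pi\log(h/x)+O(1)$.

The function $(u,v)\mapsto(1/u+1/v)^{-1}$ is increasing, concave and homogeneous, and hence superadditive. Thus (9), (11) and (4) give
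$$
\sum_jx\operatorname{Re}F_j(z_j)\le\frac{1+o(1)}n\left(\frac1{q'\sqrt{2n}}+\frac{L^2}{\pi^2B}\right)^{-1}\le(q'/q+o(1))k. \tag{12}
$$

*Step 3: returning to $K$.* Evaluate the real part of (10) at $z_j$. The last term contributes nonpositively, so
$$
\operatorname{Re}K(z_j)\le\operatorname{Re}F_j(z_j)+O((nx)^{-1/2})+O(xn^{-1/2}).
$$
Both error terms are $o(k/x)$, and $k/x=1/L\to0$. Since $|1-K|\ge1-\operatorname{Re}K$, inequality (12) gives
$$
-x\sum_j\log|1-K(z_j)|\le(q'/q+o(1))k .
$$
On the circle, (7) implies $\log|1-K|^2\le\log(1-b\rho^2)+\Delta/(1-b)$. By Lemma 2(3),
$$
-x\log|1-K(z_j)|\ge\int xp_j\Big(-\tfrac12\log(1-b\rho^2)\Big)-O(\sqrt{x/n}).
$$
The error is $o(k)$, and $xp_j\to1$ uniformly on $|y|\le\Lambda k$. This proves the claim. ∎

*Proof of Theorem 2(1).* Let $E$ be the union of the sets $\{k/\Lambda\le|\omega-\theta_j|\le\Lambda k\}$ over those $j$ with $\gamma_j>0$. We first remove the effect of the final time.

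Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals zero on $(-\infty,0]$ and one on $[1,\infty)$. Put $\ell=L/k$ and $\chi_t=\chi((n-t)/\ell)$. With $\nabla$ the forward difference, Newton's formula gives $\chi_t=\sum_l\binom il(\nabla^l\chi)_{t-i}$. Substituting this in $\chi d=\chi Ae$ gives the exact identity
$$
\widehat{\chi d}=\sum_{l=0}^p\frac{z^lA^{(l)}(z)}{l!}\,\widehat{e\nabla^l\chi}.
$$
On $E$ we have $|A^{(l)}/A|=O(k^{-l})$. Also $|\nabla^l\chi|=O(\ell^{-l})$ and $k\ell\to\infty$. By Minkowski's inequality and Claim 1(b),
$$\int_E\Phi_{\chi d}/|A|^2\le(D+o(1))k^{1-2m}.$$

By Claim 1(a), $\Phi_{(1-\chi)d}=O(\ell/n)=o(1)$ uniformly. Moreover,
$$
\int_E|A|^{-2}=O(k^{1-2m}),\qquad\int_E\Delta|A|^{-2}=O(k^{1-2m}N^{-1/2}).
$$
Put $\rho_j(y)=\rho(\theta_j+ky)$. Since $|A|^{-2}\sim(\gamma_j/|\omega-\theta_j|)^{2m}$ near $\theta_j$, inequality (7) gives
$$
\sum_j\int_{1/\Lambda\le|y|\le\Lambda}\frac{2\gamma_j^{2m}(1-\rho_j)}{y^{2m}}\frac{dy}{2\pi}\le D+o(1).
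$$

Add Claim 3 multiplied by $\sigma/k$, where $\sigma=4(\kappa\Gamma)^{2m}$, and minimize the integrand pointwise. Let $n\to\infty$, and then $b\uparrow1$, $\Lambda\uparrow\infty$ and $q'\downarrow q$. Monotone convergence yields
$$
D+\sigma\ge\sum_{j:\gamma_j>0}\int_{\mathbb R}\min_{0\le r\le1}\left\{\frac{2\gamma_j^{2m}(1-r)}{y^{2m}}-\frac\sigma2\log(1-r^2)\right\}\frac{dy}{2\pi}.
$$
The minimizer is $r=\psi(\kappa\Gamma y/\gamma_j)$. By (2) and the definition of $\kappa$, the right side equals $c_A+\sigma$. Hence $D\ge c_A$. ∎

### C. Proof of Theorem 2: direct part

Fix a small $\eta>0$. In this subsection set
$$
k=(1-\eta)\frac Nn,\qquad u=(1-\eta)\frac N{N_\varepsilon}+\frac\eta2,\qquad h=\min(1,kNL).
$$
Then $u\in[\eta/2,1-\eta/2]$ and $\log(h/k)\sim L$. With $\eta'=(1-\eta)/(1-\eta/2)<1$, relation (4) gives
$$
\frac{nk}u\le\eta'N_\varepsilon,\qquad\frac{nkL^2}{\pi^2(1-u)}\le(\eta'+o(1))B. \tag{13}
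$$

Fix weights $w_j>0$ that sum to one and agree at conjugate zeros. Define
$$
\rho(\omega)=\psi\Big(\frac{\kappa(\omega-\theta_j)}{w_jk}\Big)\quad\text{on the arcs }|\omega-\theta_j|\le kL^{1/4},
$$
and $\rho=0$ elsewhere. On arc $j$, the integral of $-\frac12\log(1-\rho^2)$ is at most $w_jk$. Everywhere, $1-\rho=O(|\omega-\theta_j|^{2m}k^{-2m})$ for each $j$. By dominated convergence and (2),
$$
\int\frac{2(1-\rho)}{|A|^2}=(c(w)+o(1))k^{1-2m},\qquad c(w)=\frac4{2m-1}\sum_j(\kappa\gamma_j)^{2m}w_j^{1-2m}. \tag{14}
$$
The integrand is uniformly $O(k^{-2m})$. As $w_j\to\gamma_j/\Gamma$, we have $c(w)\to c_A$.

**Claim 4.** *There are $K\in H^\infty$ with $K(0)=0$, an outer function $G$, both with real coefficients, and a function $v$ with $1\le v\le1+o(1)$, such that*
$$
|1-K|^2+|G|^2=v(1-\rho^2), \tag{15}
$$
$$
R:=\frac12\int\log\Big(1+\frac{|K|^2}{|G|^2}\Big)\le(1+o(1))\frac{kL^2}{\pi^2(1-u)}. \tag{16}
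$$
*If $h=1$, then $v$ is constant and $v-1\le(2+o(1))k/u$. If $h<1$, then $n\|v-1\|^2\to0$.*

*Proof.* For $k\le s\le h$ define $\sigma(s)$ by
$$
\frac1{\sigma(s)}=\frac1k-\tau\log\frac sk,\qquad\tau=\frac{1-u}{k\log(h/k)}.
$$
Thus $\sigma$ increases from $k$ to $k/u$, and $d\sigma=\tau\sigma^2ds/s$. Let $f_j=f_j^0+f_j^1$, where $f_j^0$ is the transform $\mathcal H$ of $-\frac12\log(1-\rho^2)$ restricted to arc $j$, and
$$
f_j^1(z)=w_j\int_k^hH\big((1-s)e^{-i\theta_j}z\big)\,d\sigma(s).
$$
Put
$$g_j(z)=f_j(z)-f_j((1-h)z),\qquad\varphi_j=2\operatorname{Re}f_j^1,$$
and let $f,g,\varphi$ denote the sums over $j$. Define
$$
K=1-e^{-g},\qquad v=e^{2\operatorname{Re}f((1-h)z)},\qquad|G|^2=v(1-\rho^2)(1-e^{-\varphi}).
$$
Since $\operatorname{Re}f\ge0$, the function $K$ is bounded. On the circle, $|1-K|^2=v(1-\rho^2)e^{-\varphi}$, which proves (15). The logarithm of $|G|^2$ is integrable because $\varphi$ is continuous and positive.

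We have $f(0)\le k/u$, $\sup(v-1)=O(k/h)$ and $\int(v-1)=O(k)$. If $h<1$, then $nk^2/h\le1/L$. These facts prove the assertions about $v$.

It remains to prove (16). Write $y=|\omega-\theta_j|$ and $\Lambda=\sqrt L$. The formula for the Poisson kernel gives
$$
\varphi_j\ge2w_j\tau\int_k^h\frac{(2-s)\sigma(s)^2}{s^2+y^2}\,ds. \tag{17}
$$
For $|z'|\le1$ we shall also use
$$
|1-z'|\ge\max\big\{1-|z'|,\ \sin\min(|\arg z'|,\pi/2)\big\}, \tag{18}
$$
together with $|H(z')|\le2/|1-z'|$ and $|H'(z')|=2/|1-z'|^2$.

*The cores $y\le\Lambda k$.* Restricting (17) to $[\Lambda k,2\Lambda k]$ shows that $1/\varphi=O(L\Lambda)$. The integrand of (16) is therefore at most $O(\log L)-\log(1-\rho^2)$. The cores contribute $O(k\Lambda\log L)=o(kL^2)$.

Outside all the cores, $\rho=0$. By (18), $g$ and $\varphi$ are $O(1/\Lambda)$ there. Consequently,
$$
\log\Big(1+\frac{|K|^2}{|G|^2}\Big)\le(1+o(1))\frac{|g|^2}\varphi\le(1+o(1))\sum_j\frac{|g_j|^2}{\varphi_j},
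$$
where the last step is Cauchy–Schwarz. We estimate each summand in two ranges.

*The range $\Lambda k<y\le h/\Lambda$.* On $[y/\Lambda,\Lambda y]$ we have $\sigma(s)=(1+o(1))\sigma(y)$. Restricting (17) to $[y/\sqrt\Lambda,y\sqrt\Lambda]$ gives
$$
\varphi_j\ge(1-o(1))\,2\pi w_j\tau\sigma(y)^2/y .
$$
The term $f_j^0$ and the part of $f_j^1$ with $s\le\Lambda y$ have total mass at most $w_j\sigma(\Lambda y)$. By (18), their kernels have modulus at most $(2+o(1))/y$. The rest of $f_j^1$ and the term $f_j((1-h)z)$ are $O(k/(\Lambda y))$. Hence
$$
|g_j|\le(2+o(1))\frac{w_j\sigma(y)}y,\qquad\frac{|g_j|^2}{\varphi_j}\le(1+o(1))\frac{2w_j}{\pi\tau y}.
$$
Integrating over both sides of $\theta_j$, this range contributes to $R$ at most
$$(1+o(1))\frac{w_j\log(h/k)}{\pi^2\tau}=(1+o(1))\frac{w_jkL^2}{\pi^2(1-u)}.$$

*The range $y>h/\Lambda$.* The bounds on $H$ and $H'$ give $|g_j|=O(k\min(y,h)/y^2)$. By (17), $\varphi_j$ is at least a positive constant times $(k/L)\min(y,h)/y^2$. The contribution is
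$$
O\Big(kL\int_{h/\Lambda}^\infty\frac{\min(y,h)}{y^2}\,dy\Big)=O(kL\log L)=o(kL^2).
$$
Summing over $j$ proves (16). ∎

We first realize these filters in a stationary model. Let $Z,V,\zeta$ be independent two-sided sequences of i.i.d. standard Gaussian variables. Let $J$ be outer with $|J|^2=|K|^2+|G|^2$, so that $J(0)/G(0)=e^R$. Define
$$
M=e^R\Big(\frac KJZ+\frac GJV\Big),\qquad U=e^{-R}JM-\rho\zeta, \tag{19}
$$
where $\rho$ acts as a two-sided filter. Then $W=(1-K)Z-GV+\rho\zeta$.

**Claim 5.** *In this model $M_t=s_t+V_t$, where $s_t$ is a linear function of $(Z_i,V_i)_{i<t}$ with variance $e^{2R}-1$. For times $1,\dots,n$ and finite $B$, both $\frac12|s|^2$ and $\langle s,V\rangle+\frac12|s|^2$ are at most $B$ with probability tending to one. The total variation between the law of $W^n$ and $P_0$ has limit superior less than $\varepsilon$.*

*Proof.* By Lemma 2(4), $K/J$ and $G/J$ are causal. The coefficients of $Z_t$ and $V_t$ in $M_t$ are zero and one, respectively. The process $M$ is white with variance $e^{2R}$. This proves the first assertion.

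By (16), $R\to0$. The spectrum of $s$ is uniformly bounded, so both random variables in the claim have mean $(1+o(1))nR$ and variance $O(nR)$. Relations (13) and (16) and Chebyshev's inequality prove the second assertion.

By (15), the spectrum of $W$ is $v-(v-1)\rho^2$. If $h<1$, Lemma 1 shows that the total variation tends to zero. If $h=1$, then $n\|(v-1)\rho^2\|^2=O(nk^3)\to0$. So $W^n$ is within $o(1)$ of $\mathcal N(0,vI)$ in total variation. By (13) and Lemma 1(3), its distance from $P_0$ is at most $1-2Q(\eta'q)+o(1)$, and $1-2Q(\eta'q)<\varepsilon$. ∎

The actual system starts from zero. The next claim shows that this can be accommodated at negligible cost.

**Claim 6.** *In the stationary model there is a centered Gaussian vector $\xi'\in\mathbb R^n$, determined by $(\zeta,Z_{\le0},V_{\le0})$, whose law is within $o(1)$ of $P_0$ in total variation. The solution of $Ae=W-\xi'$ with zero initial conditions satisfies $\frac1n|e|^2\le(c(w)+o(1))k^{1-2m}$ with probability tending to one.*

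*Proof.* The process $\tilde d=W-\zeta$ has spectrum
$$v(1-\rho^2)+(1-\rho)^2\le2v(1-\rho).$$
Thus $\tilde e=A^{-1}\tilde d$ is a well-defined stationary process. By (14), its variance is at most $(c(w)+o(1))k^{1-2m}$. By Lemma 1(2), $\frac1n\sum_{t=1}^n\tilde e_t^2$ has variance $O(k^{2-4m}/N)$. So $\tilde e$ satisfies the required bound.

For a pole $\lambda$ of multiplicity $m_\lambda$ and $1\le l\le m_\lambda$, let $\tilde e^{\lambda,l}=(1-\lambda z)^{-l}\tilde d$. Its variance is $O(k^{1-2l})$ if $|\lambda|=1$, and $O(1)$ otherwise. By (15) and Lemma 2(4), its values up to time zero are determined by $(\zeta,Z_{\le0},V_{\le0})$. The free response of this component from time zero is
$$\sum_{i<l}\binom{t+i-1}i\lambda^t\,\tilde e_0^{\lambda,l-i}.$$

Let $y$ solve $(Ay)_t=0$ for $t\ge1$ and agree with $\tilde e$ at times $1-p,\dots,0$. Partial fractions give
$$
y_t=\sum_\lambda\sum_{i<m_\lambda}Y_{\lambda,i}\binom{t+i-1}i\lambda^t,
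$$
where $\mathbb E|Y_{\lambda,i}|^2=O(k^{1-2(m_\lambda-i)})$ for $|\lambda|=1$, and $\mathbb E|Y_{\lambda,i}|^2=O(1)$ otherwise. Let $y^\circ$ be the part of this sum with $|\lambda|=1$.

Take $\chi$ as before, and now put $\ell=L/k$ and $\chi_t=\chi(t/\ell)$. Define
$$
b=A(\chi y^\circ),\qquad\xi'=\zeta-b,\qquad e=\tilde e-y+\chi y^\circ .
$$
Then $e$ has zero initial conditions and $Ae=W-\xi'$.

The sequence $b$ vanishes after time $\ell+p$. The factor $(1-\lambda z)^{m_\lambda}$ of $A$ takes $m_\lambda$ differences of the coefficient of $\lambda^t$. Hence the $(\lambda,i)$ term contributes $O(\ell^{i-m_\lambda})|Y_{\lambda,i}|$ to each $b_t$. Since $k\ell=L$,
$$
\mathbb E|b|^2=O(1/L),\qquad\mathbb E|e-\tilde e|^2=O(k^{-2m}L^{2m-1})=o(nk^{1-2m}).
$$
The second estimate transfers the error bound from $\tilde e$ to $e$.

Finally, the covariance of $\xi'$ is $I-C-C^{\mathsf T}+\operatorname{Cov}(b)$, where $C=\operatorname{Cov}(b,\zeta^n)$. Bessel's inequality gives $\|C\|_F^2\le\mathbb E|b|^2$, and also $\|\operatorname{Cov}(b)\|_F\le\mathbb E|b|^2$. Lemma 1(1) completes the proof. ∎

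*Proof of Theorem 2(2).* Given the actual target noise $\xi$, Alice draws $(\zeta,Z_{\le0},V_{\le0})$ from its conditional law given $\xi'=\xi$. She includes these simulated variables in $S$. For $t\ge1$ the sensor sends $s_t$ over the Gaussian channel $M_t=s_t+V_t$, and she applies the control (19).

This is an admissible strategy. The sensor recovers past noises recursively from $V_i=M_i-s_i$ and $Z_i=(AX)_i+U_i$. The control depends only on $(S,M^t)$.

The actual experiment and the stationary model are obtained from $\xi$ and $\xi'$, respectively, through the same kernel. By Claim 6, their joint laws differ by $o(1)$ in total variation. With $\bar P=P_0$ we have $\iota=\langle s,V\rangle+\frac12|s|^2$. Claims 5 and 6 therefore give covertness, the information and energy bounds, and accuracy
$$(c(w)+o(1))(1-\eta)^{1-2m}(n/N)^{2m-1}.$$
Taking $\eta$ small and $c(w)$ close to $c_A$ finishes the proof. ∎

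### D. Proof of Theorem 3

Use the preceding controller with $B=\infty$. We simulate its Gaussian link with one bit per sample.

In the stationary model, $s_t$ is Gaussian with variance $O(n^{-1/2}\log^2n)$. Hence $\max_{t\le n}|s_t|\le n^{-1/5}$ with probability tending to one.

For $|s|\le n^{-1/5}$, take the function equal to $e^{sy-s^2/2}$ on $|y|\le n^{1/10}$ and equal to one elsewhere. Normalize it to a density $r_s$ relative to $\mathcal N(0,1)$. For large $n$ we have $r_s\in[\frac12,\frac32]$. The corresponding law is within $o(1/n)$ of $\mathcal N(s,1)$ in total variation, uniformly in $s$. For larger $|s|$, put $r_s=1$.

Add independent standard Gaussian pairs $(Y_t^0,Y_t^1)$ to the secret. The sensor sends the bit 1 with probability
$$
\tfrac12\big(1+r_{s_t}(Y_t^1)-r_{s_t}(Y_t^0)\big),
$$
and the bit 0 otherwise. Both the sensor and the controller use the selected sample in place of the Gaussian channel output. Averaging over the other sample shows that the selected one has density exactly $r_{s_t}$ relative to $\mathcal N(0,1)$.

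A step-by-step coupling now makes the one-bit and Gaussian experiments agree with probability $1-o(1)$. The accuracy is unchanged, and the strict inequality in Claim 5 preserves $\varepsilon$-covertness. ∎
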